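# Unavoidable Out-of-Distribution Generalization of In-Context Learning: Sharp Thresholds for Unions of Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an in-context learner trained on a union of subspaces must generalize to their span, whatever its architecture and training algorithm. We consider $N$ training tasks from $K$ random $r$-dimensional subspaces of a $D$-dimensional space, with $r/D\to\rho\in(0,1)$, $K\to\infty$ and $\log K=o(D)$. We prove a sharp threshold at $N_\star=4K\log K/(1/\rho-1+\log\rho)$. Below it, every learner has asymptotically the same clipped risk on the span as in distribution. Above it, given long noiseless test prompts, some learner succeeds in distribution and fails on the span. For learners whose risk has low degree in the training tasks, the expected risks agree up to $N=K^{\min\{2,1/(1-\rho)\}-\delta}$. When $K$ is polynomial in $D$, a polynomial-time learner separates them just above this exponent.

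## 1 Introduction

Whether in-context learning (ICL) extends to tasks outside the pre-training distribution is disputed. Garg et al. [3] found it robust to several shifts, while Wang et al. [4] found that it mostly reuses pre-training tasks. Kwon et al. [1, 2] proposed a geometric explanation: a model trained on a union of subspaces generalizes to their span. They proved this for one layer of linear attention and observed it in GPT-2. Their proof uses the fact that the optimal linear attention model depends on the task distribution only through its covariance. A general network can learn much more, and Goddard et al. [6] observed a phase in which Transformers solve new in-distribution tasks but fail out of distribution (OOD). It is therefore unclear when generalization to the span comes from the model and when the data leave no alternative.

This work answers that question for many random subspaces whose dimension is a constant fraction $\rho$ of the dimension of the span. We allow any learner with unlimited access to a pool of $N$ training tasks, which includes GPT-2 trained by any optimizer for any length of time. When $N\ll K$, most subspaces are never sampled, and generalization to the span holds for a trivial reason. We prove that it remains unavoidable until each subspace has been sampled a specific multiple of $\log K$ times, and we determine that multiple exactly. For low-degree learners, a standard proxy for efficient computation, it remains unavoidable for polynomially longer, and we determine the exponent. Between the two thresholds, the pool contains enough information to specialize to the union, but low-degree learners cannot use it.

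## 2 Problem Setup and Theoretical Results

**Problem Setup.** Let $\mathcal S\subseteq\mathbb R^d$ have dimension $D$. Let $U_1,\dots,U_K$ be independent, uniformly random $r$-dimensional subspaces of $\mathcal S$, and write $\Pi_U$ for the orthogonal projector onto $U$. Unless stated otherwise,

$$D\to\infty,\qquad r/D\to\rho\in(0,1),\qquad K\to\infty,\qquad \log K=o(D).\tag{1}$$

The subspaces then span $\mathcal S$ almost surely. The training distribution is the mixture of low-rank Gaussians

$$\mu=\frac1K\sum_{k=1}^K\mathcal N(\mathbf 0,\Pi_{U_k}).$$

The *pool* consists of $N$ independent tasks $\mathbf w_1,\dots,\mathbf w_N\sim\mu$. A *learner* is any measurable, possibly randomized map from the pool to an in-context predictor $g$. It may know $\mathcal S$, $r$ and $K$, and it may generate any number of prompts from the pool, as in [5]. It is not told the subspaces or which one produced each task.

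A test prompt for a task $\mathbf w$ has $m$ examples with $\mathbf x_j\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $y_j=\mathbf w^\top\mathbf x_j+\xi_j$, where $\xi_j\sim\mathcal N(0,\sigma^2)$. We use the normalized, clipped excess risk

$$R(g,\mathbf w)=\min\Big\{1,\ \tfrac1r\,\mathbb E\big[(g(\text{prompt},\mathbf x_{m+1})-\mathbf w^\top\mathbf x_{m+1})^2\big]\Big\}.$$

We average it over two kinds of test task. In both, $\|\mathbf w\|$ has the same $\chi_r$ law as in training and is independent of the direction.

- For $R_{\rm span}$, the direction is uniform in $\mathcal S$. Equivalently, $\mathbf w\sim\mathcal N(\mathbf 0,\Pi_{U})$ for a new uniformly random $r$-dimensional subspace $U\subset\mathcal S$.
- For $R_\theta$, the direction is that of $\cos(\theta)\,\mathbf u+\sin(\theta)\,\mathbf u'$, where $\mathbf u,\mathbf u'$ are the directions of two fresh draws from $\mu$. This interpolates between training subspaces, as in [1].

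Thus $R_0$ is the in-distribution risk. The tasks in $R_{\rm span}$ are far from the training support: by (5) below, their squared sine with every $U_k$ is $1-\rho+o(1)$ with high probability. We say that a learner *specializes* if $\mathbb ER_0\to0$ and $\mathbb ER_{\rm span}\to1$. Expectations include the subspaces, the pool and the learner's randomness.

**Main Results.** Define

$$I_\rho=\tfrac12\Big(\tfrac1\rho-1+\log\rho\Big),\qquad s_\star=\frac{2\log K}{I_\rho},\qquad N_\star=Ks_\star .$$

**Theorem 1 (Sharp Threshold for All Learners).** *Assume (1) and fix $\delta\in(0,1)$.*

*(i) There is $c=c(\rho,\delta)>0$ such that, for all sufficiently large $D$ and all $N\le(1-\delta)N_\star$,*

$$\mathbb E\big[(R_\theta-R_{\rm span})^2\big]\le K^{-c}$$

*for every learner, every $\theta\in[0,\frac\pi2]$, every prompt length $m$ and every noise level $\sigma$.*

*(ii) If $N\ge(1+\delta)N_\star$, $\sigma=0$ and $m\ge d$, then some learner specializes.*

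Below $N_\star$, any model that solves fresh in-distribution tasks also solves typical tasks in the span, and its risk is asymptotically independent of $\theta$. The threshold corresponds to about $13\log K$ tasks per subspace at $\rho=0.5$, and about $700\log K$ at $\rho=0.9$. When $K\gg D$, this is far more than the $D$ tasks needed to identify $\mathcal S$.

Part (i) uses only $0\le R\le1$, so it holds for any bounded loss. It also holds if $\mathcal N(\mathbf 0,\epsilon\mathbf I_d)$ noise is added to all tasks, as in [1]. The learner can add this noise to the pool itself, and the test noise can be absorbed into $R$.

The learner in part (ii) uses exhaustive search. Theorem 2 in Appendix B.2 shows that low-degree learners need polynomially more tasks to specialize. Proposition 1 in Appendix E treats learners with Lipschitz risk and also allows $r\ll D$.

# Appendix

## A Background: Directions and Low-Degree Statistics

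We identify $\mathcal S$ with $\mathbb R^D$. Let $Q$ be the uniform measure on its unit sphere, and $Q_U$ the uniform measure on the unit sphere of $U$. A pool task has a label $z_i\in[K]$ and a direction $u_i\sim Q_{U_{z_i}}$. A *cluster* is the set of indices with a given label. The norms of the tasks are independent of the subspaces, labels and directions, so we absorb them into the learner's randomness. We write $\varphi_g(u)\in[0,1]$ for the risk in direction $u$, averaged over the norm.

Let $u_0$ be a test direction. Under $\mathbb P_{\rm in}$ it is the direction of a fresh draw from $\mu$. Under $\mathbb P_{\rm span}$ it has law $Q$ and is independent of the subspaces and the pool. The pool has the same law in both cases.

Following [18, 19], a statistic has *degree at most $\ell$* if

$$f(u_0;u_1,\dots,u_N)=\sum_{T\subseteq[N],\ |T|\le \ell}f_T\big(u_0,(u_i)_{i\in T}\big)$$

for bounded measurable functions $f_T$. This includes all polynomials of degree at most $\ell$. A learner has degree at most $\ell$ if $f=\mathbb E[\varphi_g(u_0)\mid u_0,\dots,u_N]$ does. For this $f$, we have $\mathbb E_{\rm in}f=\mathbb ER_0$ and $\mathbb E_{\rm span}f=\mathbb ER_{\rm span}$.

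Failure of statistics of logarithmic degree is commonly taken as evidence of computational hardness. It is not a proof of hardness, and the heuristic has counterexamples [22].

## B Main Results

### B.1 Every Learner Generalizes to the Span Below a Sharp Threshold

We first give the intuition for Theorem 1. For independent directions, $\sqrt D\langle u,u'\rangle$ is approximately $\mathcal N(0,1)$. For directions in a common subspace, it is approximately $\mathcal N(0,1/\rho)$. The divergence of the second law from the first is $I_\rho$. A cluster of $s$ tasks therefore offers about $I_\rho s^2/2$ nats of evidence, while naming its members costs about $s\log K$ nats. These balance at $s=s_\star$.

The difficulty in proving part (i) is that every task belongs to some cluster, so there is no independent background in which a cluster can hide. Moreover, when $N\gg D$, the inner products are strongly dependent. We create a background by replacing a small fraction of the tasks with uniform ones. This changes the entropy by $o(N)$ and reduces the problem to a single hidden cluster.

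### B.2 Low-Degree Learners Generalize for Polynomially Longer

Let $t_\star=\min\{2,\ 1/(1-\rho)\}$.

**Theorem 2 (Threshold for Low-Degree Learners).** *Assume (1).*

*(i) Fix $t\in(1,2]$ with $t(1-\rho)<1$, and let $p=t/(t-1)$. There is $C=C(\rho,t)$ such that the following holds for all sufficiently large $D$. If $1\le\ell\le\log K$ and*

$$\beta:=4\ell^2e^{C\ell}N^{1/t}/K\le1/10,$$

*then every statistic $f$ of degree at most $\ell$ satisfies*

$$|\mathbb E_{\rm in}f-\mathbb E_{\rm span}f|\le9\beta\,\|f\|_{L^p(\mathbb P_{\rm span})}.\tag{2}$$

*Consequently, for each $\delta>0$ there is $c>0$ such that, for large $D$ and $N\le K^{t_\star-\delta}$, every learner of degree at most $c\log K$ has $|\mathbb ER_0-\mathbb ER_{\rm span}|\le K^{-c}$.*

*(ii) Suppose that $N\ge K^{t_\star+\delta}$ and $K\le D^A$ for fixed $\delta,A>0$, and that $\sigma=0$ and $m\ge d$. Then a polynomial-time learner specializes by thresholding a statistic of degree one.*

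For $\rho>1/2$ we may take $t=p=2$, which is the usual normalization in low-degree lower bounds. In that range, each subspace may be sampled $K^{1-\delta}$ times without any low-degree learner specializing. For $\rho\le1/2$, the bound uses a moment of order $p>1/\rho$.

## C Discussion

Our results describe a source of OOD generalization that does not depend on the model. Below $N_\star$, a fresh in-distribution task and a typical task from the span are statistically indistinguishable given the pool. The specialized phase observed in [6] then has no counterpart in our task model. For a fixed budget $N$ and $\rho>1/2$, about $N^{1/2+\delta}$ subspaces suffice to exclude that phase for low-degree learners.

There are three limitations.

- The subspaces are random and numerous. Theorem 1(i) does not extend to the mutually orthogonal subspaces of [1]. There, once the pool meets two subspaces, a fresh training task is exactly orthogonal to some pool task, whereas a uniform task almost surely is not. Generalization in that setting must depend on the learner.
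- Theorem 2(i) covers low-degree statistics, rather than all polynomial-time algorithms.
- The specializing learners are constructed to show that the thresholds cannot be improved. We do not claim that trained Transformers behave like them.

## D Related Work

**OOD Generalization of ICL.** The closest works are [1, 2], which prove generalization to the span for single-layer linear attention. Task diversity and task mismatch are analyzed for linear attention in [7, 8], and empirically for Transformers in [5, 6]. Kalavasis et al. [9] prove transfer inequalities for polynomial predictors. Cagnetta and Christensen [10] describe a window before specialization in a solvable topic model. Theorem 1 differs from these results in holding for every learner, with a matching converse.

**Subspace Clustering and Planted Models.** Independent uniform subspaces form the fully random model of [11], and thresholding inner products is the clustering method of [12]. Statistical-computational gaps with many clusters are known for block models [13, 14], where the orders $K\log K$ and $K^2$ also appear. The exponent $t_\star$ is the detection boundary of Cai, Jeng and Jin [17] for sparse variance mixtures with independent observations. We are not aware of an earlier sharp threshold for testing membership in a union of random subspaces.

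**Techniques.** Deducing local indistinguishability from a bound on total divergence is standard in work on all-or-nothing transitions [15]. The fractional moment in Lemma 3 is Gallager's device [16]. The triangular recursion for Theorem 2 follows the approach of Schramm and Wein [20], extended to two planted distributions in [21]. Our version needs no additive noise and works in $L^p$.

## E Additional Results

If the risk varies smoothly with the task, an elementary coupling gives a guarantee up to order $Kr$ tasks. This result does not assume (1).

**Proposition 1 (Lipschitz Risk).** *Let $2\le r<D$. If $\varphi_g$ is $\Lambda$-Lipschitz for every predictor $g$ that the learner outputs, then*

$$\mathbb E\big[(R_0-R_{\rm span})^2\big]\le\frac{2\Lambda^2N}{Kr}+\frac1K.\tag{3}$$

*Conversely, fix $\eta,\delta>0$. If $r\to\infty$, $r\le(1-\eta)D$, $\log K=o(D)$, $N\ge(1+\delta)Kr$, $\sigma=0$ and $m\ge d$, then some learner with $\Lambda\le4/\sqrt\eta$ specializes.*

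## F Deferred Proofs

Throughout, $c$ denotes a positive constant that may change between occurrences, and $\mathbb I$ denotes mutual information.

### F.1 Supporting Results

Let $P_q$ be the law of $q$ independent directions drawn from one uniformly random $r$-dimensional subspace. Define

$$\psi(t)=\tfrac12\big[t\log\rho-\log(1-t(1-\rho))\big],\qquad t<1/(1-\rho).$$

Then $\psi(1)=0$ and $\psi'(1)=I_\rho$.

**Lemma 1 (Likelihood Ratio).** *For $q\le r$, the law $P_q$ has a rotation-invariant density $L_q$ with respect to $Q^{q}$, and $L_1=1$. Under (1), for fixed $t<1/(1-\rho)$ and uniformly for $2\le q=O(\log K)$,*

$$\log\mathbb E_{Q^q}L_q^t=\tbinom q2\big(\psi(t)+o(1)\big).\tag{4}$$

*Proof.* The Gram matrix $G$ of $q\le n$ independent uniform directions in $\mathbb R^n$ has density

$$c_{n,q}\det(G)^{(n-q-1)/2},\qquad c_{n,q}=\pi^{-q(q-1)/4}\prod_{j=0}^{q-1}\frac{\Gamma(n/2)}{\Gamma((n-j)/2)};$$

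see [23, Section 5.1]. This is the law of a Wishart matrix rescaled to have unit diagonal, so the normalization holds for all real $n>q-1$.

Both $P_q$ and $Q^q$ are rotation invariant, and $G$ determines the directions up to a rotation. Hence

$$L_q=\frac{c_{r,q}}{c_{D,q}}\det(G)^{-(D-r)/2},\qquad \mathbb E_{Q^q}L_q^t=\Big(\frac{c_{r,q}}{c_{D,q}}\Big)^t\frac{c_{D,q}}{c_{D-t(D-r),q}}.$$

Since $(\log\Gamma)'(x)=\log x+O(1/x)$, we have $\log c_{n,q}=\frac{q(q-1)}4\log\frac n{2\pi}+O(q^3/n)$ for $q\le n/2$. Substituting, and using $q=o(D)$, gives (4). ∎

For a set $B$ of indices, write $L_B=L_{|B|}((u_i)_{i\in B})$. Integrating a direction out of $L_q$ gives $L_{q-1}$, because $P_{q-1}$ is a marginal of $P_q$.

We also use [24, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\Pi$ is a projector of rank $k<n$, then

$$\mathbb P\big(\|\Pi u\|^2\ge\tau k/n\big)\le e^{-k(\tau-1-\log\tau)/2}\qquad(\tau>1).\tag{5}$$

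The same bound holds for $\mathbb P(\|\Pi u\|^2\le\tau k/n)$ when $0<\tau<1$.

A test that depends on the pool *separates* if it accepts $u_0$ with probability $1-o(1)$ under $\mathbb P_{\rm in}$ and $o(1)$ under $\mathbb P_{\rm span}$.

**Lemma 2 (From Tests to Learners).** *If $\sigma=0$ and $m\ge d$, a separating test yields a specializing learner.*

*Proof.* Recover $\mathbf w$ exactly by least squares and apply the test to its direction. Predict $\mathbf w^\top\mathbf x_{m+1}$ on acceptance and $0$ otherwise. The risk is $0$ on acceptance and $\min\{1,\|\mathbf w\|^2/r\}$ otherwise, and $\|\mathbf w\|^2/r\to1$ in probability. ∎

**Lemma 3 (One Hidden Cluster).** *Let $a<r$, and let $A$ be a uniformly random $a$-element subset of $[v]$. Draw $(u_i)_{i\in\{0\}\cup A}$ from $P_{a+1}$, and draw the other directions independently from $Q$. Let $P_{a,v}$ be the law of $(u_0,\dots,u_v)$. For $\gamma\in(0,1]$,*

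$$\mathrm{KL}(P_{a,v}\|Q^{v+1})\le\frac1\gamma\sum_{q=1}^a a^q\Big(\frac av\Big)^{\gamma q}\,\mathbb E_QL_{q+1}^{1+\gamma},\tag{6}$$

$$\mathrm{KL}(P_{a,v}\|Q^{v+1})\le\frac1\gamma\log\mathbb E_QL_{a+1}^{1+\gamma}.\tag{7}$$

*Proof.* The density is $\mathbb E_BL_{\{0\}\cup B}$, where $B$ is a uniformly random $a$-element subset of $[v]$. Condition on $A$ and on the directions in $\{0\}\cup A$. Integrating out the other directions turns $L_{\{0\}\cup B}$ into $L_{\{0\}\cup(A\cap B)}$. Also, $\mathbb P(A\cap B=T)\le(a/v)^{|T|}$ for each $T\subseteq A$. Jensen's inequality therefore gives

$$\mathrm{KL}\le\mathbb E\log\Big(1+\sum_{\emptyset\ne T\subseteq A}(a/v)^{|T|}L_{\{0\}\cup T}\Big).$$

For $x_T\ge0$, we have $\log(1+\sum x_T)\le\gamma^{-1}\sum x_T^\gamma$. Moreover, $\mathbb E_{P_{q+1}}L_{q+1}^\gamma=\mathbb E_QL_{q+1}^{1+\gamma}$, and $A$ has at most $a^q$ subsets of size $q$. This proves (6).

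By convexity, the divergence is also at most $\mathbb E_{P_{a+1}}\log L_{a+1}$. Jensen's inequality then gives (7). ∎

### F.2 Proof of Theorem 1(i)

**Removing oversized clusters.** Let $M=\lfloor(1-\delta/2)N_\star\rfloor$. Extend the pool to $M$ independent draws from $\mu$. Call a cluster *oversized* if it has more than $\bar s=C_0\log K$ members. By a Chernoff bound, we can choose $C_0=C_0(\rho)$ so that an oversized cluster exists with probability at most $1/K$.

Replace the directions in every oversized cluster by independent draws from $Q$. This changes the law by at most $1/K$ in total variation. We work with the modified sequence $u_1,\dots,u_M$ until the last step. It is exchangeable and has marginals $Q$. Its divergence from $Q^M$ is finite by Lemma 1.

Set

$$e_j=\mathbb I(u_{j+1};u_1,\dots,u_j),\qquad E(j)=\mathrm{KL}\big(\mathrm{Law}(u_1,\dots,u_j)\,\|\,Q^j\big)=\sum_{i<j}e_i.$$

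Exchangeability implies that $e_j$ is nondecreasing. In particular,

$$E(j)\ge(j-N-3)\,e_{N+3}\qquad(0\le j\le M).\tag{8}$$

**Creating an independent background.** Let $\alpha=K^{-\delta/16}$, and let $b_1,\dots,b_M$ be independent Bernoulli$(1-\alpha)$ variables. Set $\tilde u_i=u_i$ if $b_i=1$. Otherwise, draw $\tilde u_i$ independently from $Q$. Let

$$J=\mathbb I(\tilde u_M;\tilde u_1,\dots,\tilde u_{M-1}).$$

Given $b$, the divergence of $\tilde u$ from $Q^M$ equals $E(\sum_ib_i)$. The sequence $\tilde u$ is also exchangeable with marginals $Q$, so its unconditional divergence is at most $MJ$. Writing $h$ for binary entropy, we obtain

$$\mathbb E\,E\Big(\sum_ib_i\Big)=\mathrm{KL}(\mathrm{Law}(\tilde u)\|Q^M)+\mathbb I(\tilde u;b)\le MJ+Mh(\alpha).$$

For large $K$, we have $(1-\alpha)M-N-3\ge\delta M/4$. Combining this with (8) gives

$$e_{N+3}\le\frac4\delta\big(J+h(\alpha)\big).\tag{9}$$

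**Reducing to one cluster.** Define

$$A=\{i<M:b_i=1,\ z_i=z_M\},\qquad V=A\cup\{i<M:b_i=0\}.$$

Let $\mathcal G$ consist of:

- the pair $(z_M,b_M)$ and the set $V$;
- the triples $(z_i,b_i,\tilde u_i)$ for $i\notin V\cup\{M\}$;
- the unordered list of the pairs $(z_i,b_i)$ for $i\in V$.

This information determines $a=|A|$, $v=|V|$ and which clusters are oversized. Given $\mathcal G$, the set $A$ is uniform among the $a$-element subsets of $V$. All revealed directions have labels other than $z_M$, so $\tilde u_M$ is independent of $\mathcal G$. Therefore

$$J\le\mathbb I(\tilde u_M;\tilde u_V\mid\mathcal G).$$

If $b_M=0$ or the cluster of $M$ is oversized, then $\tilde u_M$ is independent of all other directions. Otherwise, $a<\bar s$ and $(\tilde u_M,\tilde u_V)$ has conditional law $P_{a,v}$. Mutual information is at most the divergence from any product measure, so

$$J\le\mathbb E\big[\mathbf 1\{a<\bar s\}\,\mathrm{KL}(P_{a,v}\|Q^{v+1})\big].\tag{10}$$

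**Bounding the divergence.** Choose $\gamma\in(0,1)$ small enough that $1+\gamma<1/(1-\rho)$ and

$$\psi(1+\gamma)\le\gamma I_\rho(1+\delta/16).$$

By Chernoff bounds, with probability at least $1-K^{-c}$ we have

$$a\le(1-\delta/4)s_\star,\qquad v\ge\alpha M/2.$$

On this event, $a/v\le K^{-1+\delta/16+o(1)}$. By (4), the $q$th term in (6) is at most $x^q$, where

$$x=a\,(a/v)^\gamma\exp\Big(\tfrac{a+1}2\big(\psi(1+\gamma)+o(1)\big)\Big).$$

Our choices give

$$x\le K^{\gamma[-1+\delta/16+(1+\delta/16)(1-\delta/4)]+o(1)}\le K^{-\gamma\delta/8+o(1)}.$$

Off this event, (7) and (4) bound the quantity inside the expectation in (10) by $O(\log^2K)$. Hence $J\le K^{-c}$, and (9) gives $e_{N+3}\le K^{-c}$.

**Comparing the risks.** By the chain rule,

$$\mathrm{KL}\big(\mathrm{Law}(u_1,\dots,u_{N+4})\,\big\|\,\mathrm{Law}(u_1,\dots,u_N)\otimes Q^4\big)=\sum_{j=N}^{N+3}e_j\le4e_{N+3}.$$

Apply Pinsker's inequality and undo the modification of oversized clusters. For the original sequence, the two laws are then within $K^{-c}$ in total variation.

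Let $\bar\varphi=\varphi_g-R_{\rm span}$. Let $u_\theta$ and $u'_\theta$ be the interpolated directions formed from $(u_{N+1},u_{N+2})$ and $(u_{N+3},u_{N+4})$. They are conditionally independent given the subspaces and $g$, so

$$\mathbb E\big[(R_\theta-R_{\rm span})^2\big]=\mathbb E\big[\bar\varphi(u_\theta)\bar\varphi(u'_\theta)\big].$$

Under the product law, $u_\theta$ and $u'_\theta$ are uniform and independent of each other and of $g$. The last expectation is then zero. Since $|\bar\varphi|\le1$, its actual value is at most twice the total variation distance. ∎

### F.3 Proof of Theorem 1(ii)

By Lemma 2, it suffices to construct a separating test. By decreasing $\delta$ and discarding tasks, assume that $\delta\le1/10$ and $N=\lceil(1+\delta)N_\star\rceil$. Put $q=\lceil(1+\delta/2)s_\star\rceil$.

Choose $\eta\in(0,1/5)$ small enough that $\tau=(1-2\eta)/\rho$ satisfies

$$\tau>1,\qquad \tfrac12(\tau-1-\log\tau)\ge\tfrac34I_\rho.$$

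Let $\zeta=\delta\eta I_\rho/8$. Choose a small $\gamma>0$ such that

$$\psi(1+\gamma)<\gamma(I_\rho+\zeta),\qquad\psi(1-\gamma)<-\gamma(I_\rho-\zeta).$$

Call a $q$-element set $B\subseteq[N]$ *coherent* if

$$\log L_B\ge(I_\rho-\zeta)\tbinom q2$$

and, for every nonempty $T\subseteq B$,

$$\log L_T\le(I_\rho+\zeta)\tbinom{|T|}2+\tfrac2\gamma|T|\log q.$$

**Sets from one cluster are usually coherent.** Under $P_q$, Markov's inequality for $L_B^{-\gamma}$ and (4) show that the first condition fails with probability at most $e^{-cq^2}$. Markov's inequality for $L_T^\gamma$ shows that the second fails for a given $T$ with probability at most $q^{-2|T|}$. The sum over $T$ is $o(1)$.

**Coherent sets lie mostly in one cluster.** Fix $B$, and condition on its labels. Suppose they partition $B$ into $T_1,\dots,T_j$, and write $k=q-\max_i|T_i|$. Then $j\le k+1$. The number of pairs in different blocks is

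$$\tfrac12\sum_i|T_i|(q-|T_i|)\ge qk/2.$$

The conditional density of the directions is $\prod_iL_{T_i}$. On the coherent event, the second condition bounds this density. Under $Q^q$, the first condition has probability at most $\exp(-(I_\rho-\zeta)\binom q2)$, since $\mathbb E_QL_B=1$. Thus

$$\mathbb P(B\text{ is coherent}\mid\text{labels})\le\exp\big(-I_\rho qk/2+\zeta q^2+O(q\log q)\big).$$

There are at most $N^q$ sets $B$ and at most $q^q$ partitions of each. A given partition into $j$ blocks has probability at most $K^{j-q}$. Since $N/K=O(q)$, the expected number of coherent sets with $k\ge\eta q$ is at most

$$\max_{k\ge\eta q}\exp\big((k+1)\log K-I_\rho qk/2+\zeta q^2+O(q\log q)\big).$$

We have $I_\rho q/2\ge(1+\delta/2)\log K$ and, for large $K$, $\log K\ge 2I_\rho q/5$. The exponent is therefore at most

$$-\delta\eta I_\rho q^2/5+\zeta q^2+O(q\log q),$$

which tends to $-\infty$. With high probability, every coherent set thus has a *home cluster* containing more than $(1-\eta)q$ of its members.

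**Covering most clusters.** Let $\mathcal F$ be a largest family of pairwise disjoint coherent sets. Then $|\mathcal F|\le N/q\le2K$.

Cluster sizes are binomial with mean $(1+\delta+o(1))s_\star$. With high probability, all but $o(K)$ clusters have between $q$ and $3q/2$ members, and the larger clusters contain $o(N)$ tasks in total. The first $q$ members of all but $o(K)$ clusters are coherent, so $|\mathcal F|\ge(1-o(1))K$.

A cluster with at most $3q/2$ members is home to at most one set of $\mathcal F$. The larger clusters are home to $o(K)$ sets in total. Hence $(1-o(1))K$ clusters are home to a set of $\mathcal F$.

**The test.** Let $\Pi_B$ project onto the span of the directions in $B$. Accept $u_0$ if

$$\|\Pi_Bu_0\|^2\ge\tau q/D\quad\text{for some }B\in\mathcal F.$$

Under $\mathbb P_{\rm span}$, (5) bounds the acceptance probability by $2Ke^{-3I_\rho q/4}\le2K^{-1/2}$.

Under $\mathbb P_{\rm in}$, with probability $1-o(1)$ the label $z_0$ is that of the home cluster of some $B\in\mathcal F$. Almost surely, the members of $B$ in that cluster span at least $(1-\eta)q$ dimensions of $U_{z_0}$. Given the subspaces, the pool and $z_0$, the direction $u_0$ has law $Q_{U_{z_0}}$. The lower-tail form of (5) gives

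$$\|\Pi_Bu_0\|^2\ge(1-3\eta/2)\,q/r\ge\tau q/D$$

with probability $1-o(1)$. The test therefore separates. ∎

### F.4 Proof of Theorem 2(i)

We may assume $\ell\le N$. Averaging $f$ over permutations of the pool preserves its degree and both means, and does not increase its norm. We therefore assume that $f$ is symmetric in the pool. Write $\|f\|_p$ for its norm under $\mathbb P_{\rm span}$. Norms of the kernels below are taken under products of $Q$.

**Isolating $\ell$ subspaces.** Given the subspaces, the pool directions are independent with law $\bar\mu=\frac1K\sum_kQ_{U_k}$. Write $\bar\mu=\mu_0+\nu$, where

$$\mu_0=\frac\ell KQ+\frac1K\sum_{k>\ell}Q_{U_k},\qquad\nu=\frac1K\sum_{k\le\ell}(Q_{U_k}-Q).$$

These random measures are independent, and $\nu$ has total mass zero. Averaging over $U_{\ell+1},\dots,U_K$, define

$$F_q(u;y_1,\dots,y_q)=\mathbb E\int f(u;\cdot)\,d\Big[\bigotimes_{i=1}^q(\delta_{y_i}-\mu_0)\otimes\mu_0^{\otimes(N-q)}\Big].$$

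The kernel $F_q$ is bounded and symmetric in the $y_i$. It vanishes for $q>\ell$, because each $f_T$ then ignores a coordinate carrying a measure of mass zero. Integrating $y_i$ against $\nu$ replaces the factor $\delta_{y_i}-\mu_0$ by $\nu$.

**Bounding each factor of $\nu$.** Suppose each of $U_1,\dots,U_\ell$ carries at most one *anchor*, meaning a direction drawn from $Q_{U_k}$. Let $\mathbf a$ list these anchors, possibly together with an independent uniform direction. The entries of $\mathbf a$ are independent with law $Q$. We claim that, for bounded $H$ and $b\le\ell$,

$$\Big\|\mathbb E\Big[\int H(\mathbf a,\mathbf y)\,\nu^{\otimes b}(d\mathbf y)\,\Big|\,\mathbf a\Big]\Big\|_p\le\kappa^b\|H\|_p,\qquad\kappa=\frac{2\ell e^{C\ell}}K.\tag{11}$$

Expand $\nu^{\otimes b}$ into $(2\ell)^b$ product measures, each with coefficient $\pm K^{-b}$. Fix one of them, and let $T_k$ be the set of coordinates assigned to $Q_{U_k}$. Its conditional average given $\mathbf a$ has density

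$$\prod_kL(\text{anchor of }U_k,\ \mathbf y_{T_k})$$

with respect to $Q^b$. Here $L$ is the density from Lemma 1 with the appropriate number of arguments, and an absent anchor is omitted.

The factors involve disjoint coordinates of $\mathbf y$. By rotation invariance, their $L^t$ norms do not depend on the anchors. By (4), the $k$th norm is at most $e^{C\ell|T_k|}$. The density therefore has $L^t$ norm at most $e^{C\ell b}$. Apply Hölder's inequality in $\mathbf y$, take the $L^p$ norm in $\mathbf a$, and sum over the terms. This proves (11).

**Using the Hoeffding decomposition.** Work under $\mathbb P_{\rm span}$. Conditionally on $u_0$ and the subspaces, let $f^T$ be the Hoeffding component of $f$ indexed by $T\subseteq[N]$. Explicitly,

$$f^{[q]}=\int f(u_0;\cdot)\,d\Big[\bigotimes_{i=1}^q(\delta_{u_i}-\bar\mu)\otimes\bar\mu^{\otimes(N-q)}\Big].$$

Consider the linear map $f\mapsto(f^T)_{|T|=q}$, with counting measure on the sets $T$. It has norm at most $1$ on $L^2$, by orthogonality, and at most $2^q$ on $L^\infty$. Since $p\ge2$, Riesz–Thorin interpolation and symmetry give

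$$\binom Nq^{1/p}\|f^{[q]}\|_p\le2^q\|f\|_p.$$

For $q\le\ell$, the labels $z_1,\dots,z_q$ are distinct with probability at least $1/2$. By symmetry of the labels, we may condition on $z_i=i$ for $i\le q$ at a cost of at most a factor $2$ in this norm. Under that conditioning, $u_0,\dots,u_q$ are independent with law $Q$. Define

$$G_q=\mathbb E\big[f^{[q]}\,\big|\,u_0,\dots,u_q,\ z_1=1,\dots,z_q=q\big].$$

Jensen's inequality and $\binom Nq\ge(N/q)^q$ yield

$$N^{q/p}\|G_q\|_p\le2(2\ell)^q\|f\|_p.\tag{12}$$

**Solving the recursion.** Substitute $\bar\mu=\mu_0+\nu$ in the formula for $f^{[q]}$. Averaging over the subspaces, with $u_1,\dots,u_q$ as anchors, gives

$$G_q=\sum_{T\subseteq[q]}\sum_{j=0}^{\ell-q}(-1)^{|T|}\binom{N-q}j\,\mathbb E\Big[\int F_{q+j}(u_0;u_{[q]\setminus T},\mathbf y)\,\nu^{\otimes(|T|+j)}(d\mathbf y)\,\Big|\,u_0,\dots,u_q\Big].$$

The term with $T=\emptyset$ and $j=0$ is $F_q$. Set

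$$B_q=N^{q/p}(2\ell)^{-q}\|F_q\|_p,\qquad B=\max_{q\le\ell}B_q<\infty.$$

Note that $\beta=2\ell N^{1/t}\kappa$ and $1/p+1/t=1$. Bounding the other terms with (11), and using (12), we obtain

$$B_q\le2\|f\|_p+B\sum_{(T,j)\ne(\emptyset,0)}\kappa^{|T|}\beta^j\le2\|f\|_p+B\Big(\frac{(1+\kappa)^\ell}{1-\beta}-1\Big).$$

Since $2\ell\kappa\le\beta\le1/10$, the last bracket is at most $1/2$. Thus $B\le4\|f\|_p$.

**Comparing the means.** Under $\mathbb P_{\rm in}$, symmetry lets us take $u_0$ to be an anchor of $U_1$. Under either law, $u_0$ is then uniform and independent of $\mu_0$. Expanding $\bar\mu^{\otimes N}$ gives

$$\mathbb Ef=\sum_{j=0}^\ell\binom Nj\,\mathbb E\int F_j(u_0;\mathbf y)\,\nu^{\otimes j}(d\mathbf y).$$

The terms with $j=0$ agree under the two laws. By (11), each term with $j\ge1$ has absolute value at most $N^j\kappa^j\|F_j\|_p=\beta^jB_j$. Hence

$$|\mathbb E_{\rm in}f-\mathbb E_{\rm span}f|\le\frac{8\beta}{1-\beta}\|f\|_p\le9\beta\|f\|_p.$$

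For the final assertion, fix $t\in(1,t_\star)$ with $t>t_\star-\delta/2$. If $N\le K^{t_\star-\delta}$ and $\ell\le c\log K$, then $\beta\le K^{Cc-\delta/4+o(1)}$. Choose $c$ small, and use $\|f\|_p\le1$. ∎

### F.5 Proof of Theorem 2(ii)

We give separating tests that run in polynomial time, and then apply Lemma 2.

**The case $\rho\le1/2$.** Discard tasks so that $N=\lceil K^{1/(1-\rho)+\delta}\rceil$. For a small $\eta>0$, let $\tau=2(1+\eta)\log N$. Accept if

$$\sum_{i=1}^N\mathbf 1\{D\langle u_0,u_i\rangle^2\ge\tau\}\ge1.$$

Under $\mathbb P_{\rm span}$, (5) and a union bound give acceptance probability at most $N^{-\eta+o(1)}$.

Under $\mathbb P_{\rm in}$, with high probability at least $N/(2K)$ pool tasks share the label of $u_0$. Their inner products with $u_0$ are independent, with density $\Theta(\sqrt r)(1-x^2)^{(r-3)/2}$. Integrating over $[\sqrt{\tau/D},(\sqrt\tau+1)/\sqrt D]$ shows that each crosses the threshold with probability at least $N^{-\rho(1+\eta)-o(1)}$. For small enough $\eta$, the ratio $N^{1-\rho(1+\eta)}/K$ grows polynomially in $K$. The test therefore accepts with probability $1-o(1)$.

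**The case $\rho>1/2$.** Fix an even integer $k>2A$. Let $Z$ be the degree-$k$ Gegenbauer polynomial for the sphere in $\mathbb R^D$. Normalize it so that $Z(1)>0$ and $\mathbb E Z(\langle u,u'\rangle)^2=1$ for independent uniform directions. Its mean under that law is zero.

Let $n_k=\Theta(D^k)$ be the dimension of the spherical harmonics of degree $k$. The addition formula [25, Chapter 1] gives, for unit vectors $a,b$,

$$\mathbb E_{u\sim Q}\big[Z(\langle u,a\rangle)Z(\langle u,b\rangle)\big]=Z(\langle a,b\rangle)/\sqrt{n_k}.\tag{13}$$

The polynomial $Z(x/\sqrt D)$ converges coefficientwise to the normalized Hermite polynomial $\mathrm{He}_k(x)/\sqrt{k!}$. Under $P_2$, the moments of $\sqrt D\langle u,u'\rangle$ converge to those of $\mathcal N(0,1/\rho)$. Hence $\mathbb E_{P_2}Z^2=O(1)$ and

$$\lambda:=\mathbb E_{P_2}Z\ \longrightarrow\ \frac{(k-1)!!\,(1/\rho-1)^{k/2}}{\sqrt{k!}}>0.$$

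Let $f=\sum_iZ(\langle u_0,u_i\rangle)$, and accept if $f\ge\lambda N/(2K)$. Two pool directions are independent unless they share a label. By (13),

$$\mathbb E_{\rm span}f^2\le N+\frac{N^2\lambda}{K\sqrt{n_k}}=o(N^2/K^2),$$

because $N\gg K^2$ and $\sqrt{n_k}\gg K$. The test rejects with high probability under $\mathbb P_{\rm span}$.

Under $\mathbb P_{\rm in}$, condition on the labels. The directions with labels other than $z_0$ are jointly independent of $u_0$, so their contribution obeys the same second-moment bound after averaging over the labels. There are $(1+o(1))N/K$ remaining terms with high probability. Given $u_0$ and its subspace, they are independent, with mean $\lambda$ and bounded variance. Thus $f=(\lambda+o(1))N/K$ in probability, and the test accepts. ∎

### F.6 Proof of Proposition 1

**The upper bound.** Condition on the pool, its labels and $g$. Let $V_k$ be the span of the pool tasks with label $k$, and let $a_k=\dim V_k$. The subspaces $U_k$ are conditionally independent. By rotation invariance, $U_k$ is uniform among the $r$-dimensional subspaces containing $V_k$.

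A fresh direction from $U_k$ and a uniform direction can therefore be coupled as

$$u=\sqrt b\,v+\sqrt{1-b}\,v',\qquad u'=\sqrt{b'}\,v+\sqrt{1-b'}\,v'.$$

Here $v$ and $v'$ are uniform unit vectors in $V_k$ and $V_k^\perp$, and

$$b=\frac{X}{X+Y},\qquad b'=\frac{X}{X+Y+Y'},$$

where $X,Y,Y'$ are independent chi-squared variables with $a_k$, $r-a_k$ and $D-r$ degrees of freedom. If $a_k=0$, take $u=u'=v'$.

Since $b'\le b$, we have $\|u-u'\|^2\le\|u-v'\|^2\le2b$. The conditional mean $\Delta_k$ of $\varphi_g(u)-R_{\rm span}$ thus satisfies $\Delta_k^2\le2\Lambda^2a_k/r$.

As in Appendix F.2, write $\mathbb E(R_0-R_{\rm span})^2$ using two fresh directions. Their labels coincide with probability $1/K$, and otherwise they are conditionally independent. Therefore

$$\mathbb E(R_0-R_{\rm span})^2\le\frac1K+\frac1{K^2}\,\mathbb E\sum_{k\ne k'}\Delta_k\Delta_{k'}\le\frac1K+\frac1K\,\mathbb E\sum_k\Delta_k^2.$$

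Since $\sum_ka_k\le N$, this proves (3).

**The converse.** Any $r+1$ tasks from one cluster are linearly dependent and almost surely span its subspace. Any $r+1$ tasks meeting at least two clusters have a joint density by Lemma 1, so they are almost surely linearly independent. Exhaustive search therefore recovers every subspace sampled at least $r+1$ times. A given subspace has this property with probability $1-o(1)$.

Let $\widehat{\mathcal U}$ be the union of the recovered subspaces and $\{0\}$, and set

$$\omega(u)=\min\{1,\ 2\,\mathrm{dist}(u,\widehat{\mathcal U})/\sqrt\eta\}.$$

Recover the test task $\mathbf w$ by least squares, let $u$ be its direction, and predict $(1-\omega(u))\,\mathbf w^\top\mathbf x_{m+1}$. The risk is $\min\{1,\omega(u)^2\|\mathbf w\|^2/r\}$. Since $\mathbb E\|\mathbf w\|^2=r$, the function $\varphi_g$ is $4/\sqrt\eta$-Lipschitz.

Under $\mathbb P_{\rm in}$, we have $\omega(u_0)=0$ with high probability. Under $\mathbb P_{\rm span}$, the lower-tail form of (5) and a union bound show that $u_0$ is at distance at least $\sqrt\eta/2$ from every $U_k$ with probability $1-Ke^{-c\eta D}$. Thus $\omega(u_0)=1$ with high probability, and the learner specializes. ∎
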